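# Settling time of a distributed algorithm for generalized Nash equilibria with uncertain coupled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast the continuous-time algorithm of Chen, Ming, Hong, and Yi (2021) settles in strongly monotone games with $N$ players and $n$-dimensional actions. We first prove that the action error decays at least like a power of time, with exponent of order $1/(nN)$ for any number of facets. Then we show that this order is optimal among bounds that ignore the Lipschitz constant. Even with two players and condition number one, the actions can rest exactly at the equilibrium for a time exponential in $n$ and then leave it by a fixed distance. Furthermore, for strict corner equilibria with a sufficiently slack coupled constraint and generic polyhedrons, we find the exact worst-case decay $t^{-3/(n+1)}$. Finally, we show that the auxiliary variables need not converge, even in the example of the original paper.

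**Keywords:** Distributed algorithm; Generalized Nash equilibrium; Uncertainty; Lower bound

## 1. Introduction

Projected primal-dual methods, which go back to Arrow, Hurwicz, and Uzawa (1958), are a standard tool for seeking a generalized Nash equilibrium (GNE) over a network (Liang, Yi, & Hong, 2017; Yi & Pavel, 2019). In optimization, the continuous-time dynamics converge under strict convexity (Cherukuri, Mallada, & Cortés, 2016), and exponential rates are known for related dynamics under strong convexity and rank conditions (Qu & Li, 2019).

When the shared constraint is uncertain, Chen, Ming, Hong, and Yi (2021) replaced each uncertainty set by an inscribed polyhedron, introduced one auxiliary variable per facet, and applied projected primal-dual dynamics to the enlarged game. They gave no convergence rate. Afterwards, Xu, Chen, and Qi (2022) estimated the approximation error, Fochesato, Fabiani, and Lygeros (2023) treated a different model of polyhedral uncertainty, and Peng, Chen, Belgioioso, and Johansson (2026) considered robust Wardrop equilibria. These works use other algorithms, which we do not analyze.

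However, the enlarged game is not strictly monotone, because no payoff depends on the auxiliary variables. Such flows may oscillate. Contraction semigroups are almost periodic on compact limit sets (Dafermos & Slemrod, 1973), and Holding and Lestas (2021) described the limiting motions of projected saddle dynamics by linear equations. These are the closest earlier results, and they are qualitative. To our knowledge, neither an upper nor a lower bound is known for the time after which the actions stay near the equilibrium.

This paper supplies both. Its contributions are as follows.

- For every strongly monotone game satisfying Assumption 1, we prove a last-iterate rate. The exponent depends only on $n$ and $N$, and the bound involves neither the graph nor the Lipschitz constant (Theorem 1).
- We construct games with an active constraint whose settling time at accuracy $\varepsilon$ is at least of order $(c/\varepsilon)^{(n-2)/3}$, although the pseudo-gradient is a translation. With a large Lipschitz constant, the exponent grows to order $nN$ and matches Theorem 1 up to an absolute factor (Theorem 2).
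- For strict corner equilibria with a slack constraint and generic polyhedrons, we prove the rate $t^{-3/(n+1)}$. When the slack is large enough, it is attained on an open set of initial states (Theorem 3).

We also show that Theorem 3 of Chen et al. (2021), which asserts convergence of both actions and auxiliary variables, holds in general only for the actions (Example 1).

Section 2 collects preliminaries, and Section 3 states the problem. Section 4 bounds the worst-case settling time, while Section 5 derives the exact rate and gives the example. Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th coordinate vector, $\mathbf 1$ for an all-ones vector, and $a_+=\max\{a,0\}$. Vector inequalities are entrywise. For $y\in\mathbb R^k$, let $\|y\|_{\mathbb T}=dist(y,2\pi\mathbb Z^k)$. For scalars,
$$2\|y\|_{\mathbb T}^2/\pi^2\le 1-\cos y\le \|y\|_{\mathbb T}^2/2 .$$

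Let $K$ be closed and convex, with tangent cones $\mathcal T_K$ and normal cones $\mathcal N_K$, and let $\Phi$ be monotone and Lipschitz on $K$. The system $\dot w=P_{\mathcal T_K(w)}(-\Phi(w))$ has a unique solution on $[0,\infty)$ from each point of $K$. Its solutions are Lipschitz and coincide with those of
$$\dot w\in-\Phi(w)-\mathcal N_K(w)$$
(Brézis, 1973; Brogliato, Daniilidis, Lemaréchal, & Acary, 2006). Differential relations are understood almost everywhere. If $w,w'$ solve this inclusion with additive inputs $f,f'$, then monotonicity gives, for $s\le t$,
$$\|w(t)-w'(t)\|\le\|w(s)-w'(s)\|+\int_s^t\|f-f'\|. \tag{1}$$

All polyhedrons are bounded and have nonempty interior. We write them as $\{a:Da\le d\}$, where the rows of $D$ are the unit outer facet normals.

## 3. Problem formulation

Let $N,n\ge2$. Player $i$ minimizes $J_i(x_i,x_{-i})$ over $x_i\in\Omega_i\subset\mathbb R^n$, subject to
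$$\sum_{j=1}^N\max_{a\in\mathcal U_j}a^{\mathrm T}x_j\le b_0, \tag{2}$$
where each $\mathcal U_j$ is compact and convex. Put $\Omega=\prod_i\Omega_i$ and $F=col(\nabla_{x_i}J_i)$.

**Assumption 1.**

- The set $\Omega$ is compact and convex, and (2) is strict at some point of its relative interior.
- The map $F$ is Lipschitz and $\omega$-strongly monotone on $\Omega$.
- The communication graph, with Laplacian $L$, is undirected and connected.

Each $\mathcal U_i$ is replaced by an inscribed polyhedron $R_i=\{a:D^ia\le d^i\}$. Let $M$ be the total number of facets, and let $x^*$ be the variational GNE of the resulting game. Take $D=Diag(D^i)$, $d=Diag(d^i)\in\mathbb R^{M\times N}$, and $b\in\mathbb R^N$ with $\mathbf 1^{\mathrm T}b=b_0$. Algorithm 1 of Chen et al. (2021) is
$$
\begin{aligned}
\dot x&\in-F(x)+\zeta-\mathcal N_\Omega(x),\\
\dot\lambda&\in-d\gamma-D\zeta-\mathcal N_{\mathbb R^M_+}(\lambda),\\
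\dot\nu&=L\gamma,\\
\dot\gamma&\in d^{\mathrm T}\lambda-b-L\gamma-L\nu-\mathcal N_{\mathbb R^N_+}(\gamma),\\
\dot\zeta&=D^{\mathrm T}\lambda-x .
\end{aligned}\tag{3}
$$
Under Assumption 1, rest points of (3) exist, and their action component is $x^*$ (Chen et al., 2021, Theorem 1 and Lemma 3).

Let $w=col(x,\lambda,\nu,\gamma,\zeta)$ and $\xi=x-x^*$. Write (3) as $\dot w=-\Phi(w)-\eta$, where $\eta$ is a normal vector. Any two solutions satisfy
$$\frac12\frac{d}{dt}\|w-w'\|^2\le-\omega\|x-x'\|^2-\eta^{\mathrm T}(w-w')-\eta'^{\mathrm T}(w'-w). \tag{4}$$
Every block of variables contributes nonnegatively to each of the last two inner products. We denote the $\lambda$-block of $\eta$ by $-r$. Then $r\ge0$ and $r^{\mathrm T}\lambda=0$, so this block contributes $r^{\mathrm T}\lambda'+r'^{\mathrm T}\lambda$ in total.

**Definition 1.** The *settling time* of a solution at accuracy $\varepsilon$ is $T_\varepsilon=\sup\{t\ge0:\|\xi(t)\|\ge\varepsilon\}$, with $\sup\emptyset=0$.

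For a rest point $w^*$ and $\rho=\|w(0)-w^*\|$, (4) yields
$$\|w(t)-w^*\|\le\rho,\qquad\int_0^\infty\|\xi\|^2\le\frac{\rho^2}{2\omega}. \tag{5}$$
Thus the error exceeds $\varepsilon$ for a total time of at most $\rho^2/(2\omega\varepsilon^2)$. Our task is to determine how late this can happen.

## 4. Worst-case settling time

In this section, we proceed in three steps:

(i) Show that every trajectory nearly returns to an earlier state;

(ii) Show that one such return bounds all later errors;

(iii) Construct games in which a fixed error appears very late.

**Theorem 1.** *Under Assumption 1, let $w^*$ be a rest point, $\rho=\|w(0)-w^*\|$, and $\omega_0=\min\{\omega,1\}$. Then for all $t>0$,*
$$\|x(t)-x^*\|\le3\rho\,\omega_0^{-1/4}\left(\frac{3M}{t}\right)^{\frac1{12(n+1)N+8}}.$$

A direct covering argument would put $M$ in the exponent. The next lemma avoids this. Assume $\rho>0$, and let $q=3(n+1)N$.

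**Lemma 1.** *For $\delta\in(0,1]$, there are times $s\ge0$ and $s'$ with $s+1\le s'\le3M(3/\delta)^{q+2}$ and $\|w(s')-w(s)\|\le\frac52\delta\rho$.*

**Proof.** Apply (4) to $w(\cdot)$ and $w(\cdot+h)$. For every $h>0$,
$$\int_0^\infty\big[r(t)^{\mathrm T}\lambda(t+h)+r(t+h)^{\mathrm T}\lambda(t)\big]dt\le2\rho^2 .$$
Take $H=\lceil8M/\delta^2\rceil$ consecutive intervals of length $\ell=3(3/\delta)^q$, starting at zero. They end by time $3M(3/\delta)^{q+2}$. Integrating over $h\in(0,\ell)$ gives
$$\sum_I\iint_{I\times I}r(t)^{\mathrm T}\lambda(t')\,dt\,dt'\le2\rho^2\ell .$$
Hence, for one interval $I$, the numbers $\hat r_l=\int_Ir_l$ and $\hat\lambda_l=\ell^{-1}\int_I\lambda_l$ satisfy $\sum_l\hat r_l\hat\lambda_l\le\delta^2\rho^2/(4M)$. With $S=\{l:\hat r_l\le\hat\lambda_l\}$, it follows that
$$\|\hat r_S\|\le\delta\rho/2,\qquad\sum_{l\notin S}\hat\lambda_l\le\sqrt M\,\|\hat\lambda_{S^c}\|\le\delta\rho/2 .$$
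In particular, $\|\lambda_{S^c}(t)\|\le\delta\rho$ on a set $I'\subset I$ of measure at least $\ell/2$.

Let $V$ be the subspace in which $x,\nu,\gamma,\zeta$ are arbitrary, $\lambda_{S^c}=0$, and $\lambda_S$ lies in the image of the submatrix of $[d\ \ D]$ with rows in $S$. Then $\dim V\le q$.

For $t,t'\in I'$, the second line of (3) puts $\lambda_S(t)-\lambda_S(t')$ within $\delta\rho/2$ of that image. Since $\lambda\ge0$, we also have $\|\lambda_{S^c}(t)-\lambda_{S^c}(t')\|\le\sqrt2\delta\rho$. So the component of $w(t)-w(t')$ orthogonal to $V$ has norm at most $\frac32\delta\rho$.

By (5), the projection of the trajectory onto $V$ is covered by at most $(3/\delta)^q$ balls of radius $\delta\rho$. One ball is visited during a subset of $I'$ of measure at least $3/2$. This subset contains $s,s'$ with $s'-s\ge1$, and
$$\|w(s')-w(s)\|^2\le(2\delta\rho)^2+(\tfrac32\delta\rho)^2=(\tfrac52\delta\rho)^2.\qquad\blacksquare$$

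**Proof of Theorem 1.** Subtracting the rest equation from the first line of (3) gives $\frac d{dt}\|\xi\|\le\|\zeta-\zeta^*\|\le\rho$. Since $\|\xi\|\le\rho$,
$$\int_{t-1}^t\|\xi\|^2\ge\frac{\|\xi(t)\|^3}{3\rho},\qquad t\ge1. \tag{6}$$

Fix $t$, and put $\varepsilon=\|\xi(t)\|$ and $\delta=3(3M/t)^{1/(q+2)}$. As $45^{1/4}<3$, it suffices to show $\varepsilon^4\le15\delta\rho^4/\omega_0$. This is immediate if $\delta>1$.

Otherwise, take $s<s'\le t$ from Lemma 1, and put $\tau=s'-s\ge1$ and $a=\frac52\delta\rho$. By (1), $\|w(t'+\tau)-w(t')\|\le a$ for all $t'\ge s$. Therefore $\|\xi(t+j\tau)\|\ge\varepsilon-ja$ for all integers $j\ge0$. The intervals $[t+j\tau-1,t+j\tau]$ do not overlap, so (5) and (6) give
$$\frac{\rho^2}{2\omega}\ge\frac1{3\rho}\sum_{j\ge0}(\varepsilon-ja)_+^3\ge\frac{\varepsilon^4}{12\rho a}.$$
Thus $\varepsilon^4\le15\delta\rho^4/\omega$. ∎

We next show that the small exponent is unavoidable. Define
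$$T(k,\varepsilon)=\tfrac1{15}\big(30\,\varepsilon^{1/3}\big)^{1-k}.$$

**Theorem 2.** *Fix $n,N\ge2$, a connected graph, and $0<\varepsilon\le30^{-3}$. Each statement below holds for some quadratic game satisfying Assumption 1, with $\omega=1$, boxes $\Omega_i$ and simplices $\mathcal U_i=R_i$, and some initial state at distance $1$ from a rest point with $\gamma^*=\mathbf 1$.*

*(a) The map $F(x)-x$ is constant. With $T=T(n-1,\varepsilon)$, the variables $x,\gamma,\nu$ equal their rest values throughout $[0,T]$, but $\|x(t)-x^*\|\ge\varepsilon$ for some $t\in[T,T+1]$.*

*(b) If $N\ge3$, then $T_\varepsilon\ge T(k,\varepsilon)$ with $k=2\lfloor(N-1)/2\rfloor(n-1)$. Here the Lipschitz constant of $F$ depends on $n$, $N$ and $\varepsilon$.*

The construction stores the initial error in oscillations of $(\lambda,\zeta)$, which reach the actions only when their phases align. The rarity of such alignments is classical (Kac, 1943), and we need the following finite-time form.

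**Lemma 2.** *Let $k\ge1$, $0<h\le1/15$, and $T=h(15h)^{-k}$. There is $\sigma\in[\frac12,1]^k$ such that*
$$f(t):=\frac1k\sum_{j=1}^k\cos\sigma_jt\le1-h^2\qquad\text{for }5h\le t\le T+\pi .$$

**Proof.** For $5h\le t\le\pi$, every such $\sigma$ works, because $1-\cos\sigma_jt\ge2(5h/2)^2/\pi^2\ge h^2$.

Suppose that $f(t)>1-h^2$ for some $t\in[\pi,\pi+T]$. Then $\|\sigma t\|_{\mathbb T}<\pi h\sqrt{k/2}$. One of the grid points $t'=\pi+jh$, $1\le j\le\lfloor T/h\rfloor$, is within $h$ of $t$ and satisfies $\|\sigma t'\|_{\mathbb T}\le3.3h\sqrt k$.

Choose $\sigma$ uniformly at random. For $t'\ge\pi$, the coordinates of $\sigma t'$ modulo $2\pi$ are independent, with densities at most $1/(2\pi)+2/t'<1$. A ball of radius $3.3h\sqrt k$ in $\mathbb R^k$ has volume at most $(3.3h\sqrt{2\pi \mathrm e})^k\le(14h)^k$. Hence the probability of failure is at most $(T/h)(14h)^k<1$. ∎

**Proof of Theorem 2.** Call player 1 *excited* in case (a). In case (b), call players $2,\dots,2P+1$ excited, where $P=\lfloor(N-1)/2\rfloor$. Let $k$ be $n-1$ times the number of excited players, and let $h=2\varepsilon^{1/3}$. Lemma 2 then applies with $T=T(k,\varepsilon)$. Distribute its frequencies among the excited players, $n-1$ to each. Give every other player $n-1$ frequencies equal to $1$.

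*Step 1: The simplices.* Fix a player $i$ with frequencies $s_1,\dots,s_{n-1}$, and put $s_n=(n-\sum_{j<n}s_j^2)^{1/2}\ge1$. Any $n$ real numbers with sum $n$ are the eigenvalues of a real symmetric matrix with unit diagonal (Horn, 1954). So there is an orthonormal basis $(q_j)$ such that $\sum_js_j^2q_jq_j^{\mathrm T}$ has unit diagonal.

For any orthonormal basis $(v_j)$, the matrix $B=\sum_js_jq_jv_j^{\mathrm T}$ is invertible and has unit rows. With $g=-B^{\mathrm T}\mathbf 1/\|B^{\mathrm T}\mathbf 1\|$, define the simplex
$$R_i=\{a:B(a-v_n)\le0,\ g^{\mathrm T}(a-v_n)\le2\}.$$
Set
$$x_i^*=2B^{\mathrm T}\mathbf 1,\quad\lambda_i^*=col(2\cdot\mathbf 1,0),\quad\zeta_i^*=-v_n,\quad\gamma_i^*=1,\quad\nu_i^*=0,\quad b_i=v_n^{\mathrm T}x_i^*,$$
and $b_0=\sum_ib_i$.

*Step 2: The oscillation.* Let $t_0=T+5h$. Define $\bar w(t)$ to equal $w^*$, except that for excited players
$$
\begin{aligned}
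\bar\zeta_i&=\zeta_i^*+k^{-1/2}\sum_{j<n}\cos(s_j(t-t_0))\,v_j,\\
\bar\lambda_i&=\lambda_i^*-k^{-1/2}\sum_{j<n}\sin(s_j(t-t_0))\,col(q_j,0).
\end{aligned}
$$
Then $\|\bar w-w^*\|=1$. The first $n$ entries of $\bar\lambda_i$ stay positive, and the last has drift at most $-1$. Also $d^{i\mathrm T}\bar\lambda_i=b_i$, because $Bv_n=s_nq_n$ is orthogonal to $q_j$ for $j<n$. Substitution shows that $\bar w$ satisfies the last four lines of (3) at all times.

Put $\chi=\bar\zeta-\zeta^*$ and $v=\chi(t_0)$. Then $\|v\|=1$ and $v^{\mathrm T}\chi(t)=f(t-t_0)$. In case (a), choose the basis of player 1 so that $v=e_1$.

*Step 3: The game.* Take $\Omega_1=x_1^*+[0,2]^n$ and $\Omega_i=x_i^*+[-2,2]^n$ for $i>1$. Let $\mu\in\mathbb R^{nN}$ have first block $(1-h^2,1,\dots,1)$ and all other blocks zero. Define
$$F(x)=(I+\beta W)(x-x^*)+\zeta^*+\mu .$$
In case (a), take $W=0$ and $\hat v=e_1$. In case (b), let $Q$ map $(x_{2i},x_{2i+1})$ to $(x_{2i+1},-x_{2i})$ for $1\le i\le P$ and vanish on the other blocks, and take
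$$W=Q-Qve_1^{\mathrm T}-e_1v^{\mathrm T}Q,\qquad\hat v=e_1+v,\qquad\beta=(1+3T)/\varepsilon .$$

In both cases $W$ is skew-symmetric, its diagonal blocks vanish, and $W\hat v=0$. Thus $F$ is $1$-strongly monotone and is the pseudo-gradient of $J_i=x_i^{\mathrm T}F_i(x)-\frac12\|x_i\|^2$. Moreover, $w^*$ is a rest point.

Near $x_2^*$, the term of player 2 in (2) is a nonzero linear function. A small move of $x_2$, followed by a smaller move of $x_1$, gives a strictly feasible interior point. So Assumption 1 holds.

*Step 4: The interval $[0,T]$.* Start from $w(0)=\bar w(0)$. By Lemma 2, $f(t-t_0)\le1-h^2$ on $[0,T]$. In case (a), this gives $\chi-\mu\in\mathcal N_\Omega(x^*)$, and hence $w=\bar w$ on $[0,T]$.

In case (b), let $y=-Q\chi/\beta$. Then $\beta Wy=\chi-f(t-t_0)e_1$, and $f(t-t_0)e_1-\mu\in\mathcal N_\Omega(x^*+y)$. Replacing $x^*$ by $x^*+y$ in $\bar w$ therefore gives a solution of (3) with input $\dot y+y$ in the first line and $y$ in the last. The input has norm at most $3/\beta$. By (1), the $(\lambda,\nu,\gamma,\zeta)$-parts of $w(T)$ and $\bar w(T)$ differ by at most $(1+3T)/\beta=\varepsilon$.

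*Step 5: The late error.* Suppose that $\|\xi\|<\varepsilon$ on $[T,t_0]$. The last four lines of (3) form a monotone inclusion with input $-x$. Thus (1) gives $\|\zeta-\bar\zeta\|\le\varepsilon+5h\varepsilon\le2\varepsilon$ on this interval.

Only the lower faces of $\Omega_1$ can be active, so the normal term cannot decrease $\hat v^{\mathrm T}\xi$. On $[t_0-h,t_0]$, we have $f(t-t_0)\ge1-h^2/2$, and so
$$\frac d{dt}\hat v^{\mathrm T}\xi\ge f(t-t_0)-(1-h^2)-3\|\hat v\|\varepsilon\ge\frac{h^2}2-3\sqrt2\,\varepsilon .$$
Since $h^3=8\varepsilon$ and $h\le1/15$, the quantity $\hat v^{\mathrm T}\xi$ increases by more than $3\varepsilon$. This contradicts $|\hat v^{\mathrm T}\xi|<\sqrt2\varepsilon$ at both endpoints. ∎

**Remark 1.** Let $n\ge3$ and $\varepsilon\le30^{-6}$. Taking the supremum over games with $\omega=1$ and simplices $R_i$, and over initial states with $\rho\le1$, Theorems 1 and 2 give
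$$\log\sup T_\varepsilon=\Theta\big(nN\log(1/\varepsilon)\big)$$
with absolute constants. The delay concerns the current actions of (3), and not the difficulty of the game. Indeed, by (5), their time average has error at most $\rho/\sqrt{2\omega t}$.

## 5. Exact rate and analysis

The games of Theorem 2 are tuned to $\varepsilon$. In this section, we fix one game and show that slow decay also occurs for generic polyhedrons.

**Definition 2.** A polyhedron $\{a:Da\le d\}\subset\mathbb R^n$ is *nonresonant* if no eigenvector of $D^{\mathrm T}D$ has a zero entry and the vector $\sigma$ of singular values of $D$ satisfies, for some $c>0$,
$$|k^{\mathrm T}\sigma|\ge c\|k\|^{-n},\qquad\forall k\in\mathbb Z^n\setminus\{0\}. \tag{7}$$

The following lemma, proved in Appendix A, explains in what sense this property is generic.

**Lemma 3.** *If a polyhedron $R$ is not affinely equivalent to a product of two polyhedrons of positive dimension, then $AR$ is nonresonant for almost every invertible $A$. Consequently, for almost every ellipsoid, almost every choice of $m\ge n+1$ boundary points has a nonresonant convex hull.*

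**Assumption 2.** The set $\Omega$ is a box with nonempty interior. At one of its vertices, (2) is strict and $-F$ lies in the interior of the normal cone.

This vertex is then $x^*$ for every choice of inscribed polyhedrons, so the approximation causes no error.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that every $R_i$ is nonresonant.*

*(a) Every solution of (3) satisfies $\|x(t)-x^*\|=O(t^{-3/(n+1)})$.*

*(b) If $b_0$ is large enough, depending on the other data, then on a nonempty relatively open set of initial states,*
$$0<\limsup_{t\to\infty}\,t^{3/(n+1)}\|x(t)-x^*\|<\infty .$$

We need three more lemmas. The first is a standard estimate for linear flows on a torus (compare Bourgain, Golse, & Wennberg, 1998), proved in Appendix B.

**Lemma 4.** *If $\sigma$ satisfies (7), there is $C$ with the following property. For $h\in(0,1]$, $\phi\in\mathbb R^n$, and any interval $I$ of length $|I|\ge Ch^{-n-1/2}$, the set $\{t\in I:\|\sigma t+\phi\|_{\mathbb T}\le h\}$ has measure between $h^n|I|/C$ and $Ch^n|I|$.*

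The second gives the power $3/2$, which is familiar from grazing in piecewise-smooth systems (di Bernardo, Budd, Champneys, & Kowalczyk, 2008).

**Lemma 5.** *Fix $c,\sigma>0$, and let $\theta>0$ be small enough. Suppose that $y\ge0$ is Lipschitz on $[t,\infty)$, $y(t)\le\theta$, and*
$$\dot y(s)\le\theta-c(1-\cos(\sigma s+\phi))\quad\text{wherever }y(s)>0 .$$
*Then $y$ has a first zero by time $t+C\theta^{1/3}$, before which $y\le2\theta$. Afterwards $y\le C\theta^{3/2}$, and each interval on which $y>0$ has length at most $C\theta^{1/2}$. The constant $C$ and the threshold for $\theta$ depend only on $c$ and $\sigma$.*

**Proof.** The integral of $1-\cos(\sigma s+\phi)$ over an interval of length $\tau$ is at least $\tau-(2/\sigma)|\sin(\sigma\tau/2)|$. So if $y>0$ on this interval, its increment is at most $\theta\tau-c'\min\{\tau,\tau^3\}$. Since $y\ge0$, the claims follow by starting first from $y(t)\le\theta$ and then from a zero of $y$. ∎

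For the third lemma, we change variables. After reflecting coordinates, $x^*$ is the lower corner of $\Omega$ and $\mu=F(x^*)>0$.

Since (2) is strict at $x^*$, linear programming duality gives $\lambda^\circ\ge0$ with $D^{\mathrm T}\lambda^\circ=x^*$ and $\mathbf 1^{\mathrm T}d^{\mathrm T}\lambda^\circ<b_0$. The facet normals of a polyhedron have a strictly positive linear dependence, so we may take $\lambda^\circ>0$. By connectedness, there is $\nu^\circ$ with
$$d^{\mathrm T}\lambda^\circ-b-L\nu^\circ=-\frac{b_0-\mathbf 1^{\mathrm T}d^{\mathrm T}\lambda^\circ}{N}\,\mathbf 1<0. \tag{8}$$
Then $w^\circ=col(x^*,\lambda^\circ,\nu^\circ,0,0)$ is a rest point. Put
$$p=col(\xi,\gamma)\ge0,\qquad u=col(\lambda-\lambda^\circ,\nu-\nu^\circ,\zeta),\qquad g(u)=col(\zeta-\mu,\ d^{\mathrm T}\lambda-b-L\nu).$$
The linear map $Au=col(-D\zeta,0,D^{\mathrm T}(\lambda-\lambda^\circ))$ is skew-symmetric. By (3), for $s\ge t$,
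$$\|u(s)-e^{A(s-t)}u(t)\|\le C\int_t^s(\|p\|+\|r\|). \tag{9}$$
While $x$ avoids the upper faces of $\Omega$,
$$\dot p_j\ge g_j(u)-C\|p\|,\qquad\text{and}\qquad\dot p_j\le g_j(u)+C\|p\|\ \text{ if }p_j>0. \tag{10}$$
For action coordinates, $\|p\|$ may be replaced by $\|\xi\|$ in (10). From now on, the positive constants $c,C$ may change between occurrences. They depend only on the data and a bound on $\|w(0)-w^\circ\|$.

Call the entries of $g(u)$ and $-\lambda$ the *wall functions*. They are affine in $u$ and negative at $u=0$. Along an orbit $e^{As}u$, each has the form
$$a_0+\sum_{l=1}^na_l\cos(\sigma_ls+\phi_l),\qquad 0\le a_1,\dots,a_n\le C\|u\|, \tag{11}$$
where $\sigma$ lists the singular values of a single $D^i$. By Lemma 4, its supremum is $a_0+\sum_{l=1}^na_l$.

Let $E(u)$ be the largest of these suprema. Then $E$ is convex, Lipschitz and invariant under $e^{As}$, and $E(0)<0$. Finally, define
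$$\Delta(t)=\int_t^\infty(\|p\|+\|r\|),\qquad\alpha=\frac2{n+1}.$$

**Lemma 6.** *Under the hypotheses of Theorem 3:*

*(i) For $s\ge t$, we have $\Delta(t)+\|p(s)\|\le C\big(E(u(t))_++\|p(t)\|\big)$.*

*(ii) If $x$ avoids the upper faces after time $t$, $\theta>0$ is small enough, and $E(u(t))\ge\theta$, then $\Delta(t)-\Delta(t+\theta^{-1/\alpha})\ge c\theta$.*

**Proof.** (i) Take any $\theta>E(u(t))_++\|p(t)\|$, and put $E_0=-E(0)$. Suppose first that $\theta\le E_0/2$. By convexity, $v=(1-2\theta/E_0)u(t)$ satisfies $E(v)\le-\theta$.

Thus $(p,u)=(0,e^{A(s-t)}v)$ defines a solution $\bar w$ whose wall functions stay at most $-\theta$. Also $\|w(t)-\bar w(t)\|\le C\theta$. The $p$-block of the normal vector of $\bar w$ is $g(\bar u)\le-\theta\mathbf 1$, and $\bar\lambda\ge\theta\mathbf 1$. Hence (4) gives
$$\frac12\frac d{ds}\|w-\bar w\|^2\le-\theta(\|p\|+\|r\|).$$
It follows that $\Delta(t)\le C\theta$ and $\|p(s)\|\le C\theta$. If $\theta>E_0/2$, comparison with $w^\circ$ bounds both quantities by a constant, and hence by $C\theta$. Now take the infimum over $\theta$.

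(ii) Let $\ell=\theta^{-1/\alpha}$ and $\delta=\Delta(t)-\Delta(t+\ell)$. Some wall function is at least $\theta-C\|\sigma s+\phi\|_{\mathbb T}^2$ along $e^{A(s-t)}u(t)$. By (9), either $\delta\ge c\theta$, or its value along $u(s)$ differs from that value by at most $\theta/4$ on $[t,t+\ell]$.

In the latter case, take $h=c_1\sqrt\theta$ with $c_1$ small, and let
$$Z=\{s\in[t+h,t+\ell]:\|\sigma s+\phi\|_{\mathbb T}\le h\}.$$
For each $s\in Z$, the wall function along $u$ is at least $\theta/2$ on $[s-h,s]$. Since $\ell$ has order $h^{-n-1}$, Lemma 4 gives $|Z|\ge ch^n\ell$ for small $\theta$.

As $\lambda\ge0$, this wall function must be some $g_j$. By (10),
$$p_j(s)\ge\frac{\theta h}2-C\int_{s-h}^s\|p\|,\qquad s\in Z .$$
Integrating over $Z$ yields $(1+Ch)\delta\ge c\theta h^{n+1}\ell\ge c'\theta$. ∎

**Proof of Theorem 3(a).** By Theorem 1, the upper faces are eventually avoided. By Lemma 6(i), $\Delta$ is finite, so it decreases to zero.

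Let $t$ be large with $\delta=\Delta(t)>0$, and let $C_1$ be the constant of Lemma 6(i). There is $t'\in[t,t+4C_1]$ with $\|p(t')\|\le\delta/(4C_1)$. Then either $\Delta(t')\le\delta/2$ or $E(u(t'))\ge\delta/(4C_1)$. By Lemma 6(ii), $\Delta$ falls by a fixed factor within time $C\delta^{-1/\alpha}$ in both cases. Summing over dyadic ranges of $\delta$ gives
$$\Delta(t)=O(t^{-\alpha}). \tag{12}$$

By (9), $u_\infty=\lim e^{-At}u(t)$ exists and $\|u(t)-e^{At}u_\infty\|\le C\Delta(t)$. In particular, $E(u(t))\to E(u_\infty)$, and Lemma 6(ii) forces $E(u_\infty)\le0$. Hence $\zeta-\mu\le C\Delta\mathbf 1$. Since $\xi\ge0$, the first line of (3) gives
$$\frac d{dt}\|\xi\|\le-\omega\|\xi\|+C\Delta . \tag{13}$$
Together with (12), this shows $\|\xi(t)\|=O(t^{-\alpha})$.

For an action coordinate $j$, expand $g_j(e^{As}u_\infty)$ as in (11). Here $a_0=-\mu_j$ and $\sum_{l=1}^na_l\le\mu_j$. Wherever $\xi_j>0$, (10) gives
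$$\dot\xi_j\le C(\Delta+\|\xi\|)-\Big(\mu_j-\sum_{l=1}^na_l\Big)-\sum_{l=1}^na_l\big(1-\cos(\sigma_ls+\phi_l)\big). \tag{14}$$
One of the nonnegative numbers $\mu_j-\sum_la_l,\ a_1,\dots,a_n$ is at least $\mu_j/(n+1)$. So for large $t$, Lemma 5 applies on $[t,\infty)$ with $\theta=O(t^{-\alpha})$. It gives $\xi_j(t+1)=O(t^{-3\alpha/2})$. ∎

**Proof of Theorem 3(b).** *Step 1: The initial states.* Among the coordinates of player 1, choose $j_0$ with the smallest $\mu_{j_0}$, and put $u_0=col(0,0,\mu_{j_0}e_{j_0})$. The orbit $e^{As}u_0$ involves only player 1 and has norm $\mu_{j_0}$.

Choose $\lambda^\circ>\mu_{j_0}\mathbf 1$ with $D^{\mathrm T}\lambda^\circ=x^*$. Then let $b_0$ be so large that the entries in (8) are below $-\|d^1\|\mu_{j_0}$. Along the orbit, the wall functions of the actions of player 1 have nonpositive suprema, and that of $j_0$ has supremum zero. All their amplitudes $a_1,\dots,a_n$ are positive, because no eigenvector has a zero entry. Every other wall function has a negative supremum.

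For small $\kappa>0$, consider the initial states with
$$\|u(0)-(1+\kappa)u_0\|<\kappa^2,\qquad\|p(0)\|<\kappa^2 .$$
Then $c\kappa\le E(u(0))\le C\kappa$. Lemma 6(i) and (9) show that $\Delta(0)$, $\|p(s)\|$, $\|u(s)-e^{As}u_0\|$ and $\|u_\infty-u_0\|$ are at most $C\kappa$. For small $\kappa$, it follows that:

- the upper faces are avoided, and $r=0$;
- the amplitudes in (14) for player 1 are at least $c$;
- every other coordinate of $p$ has derivative at most $-c$ while it is positive.

Moreover, $E(u_\infty)\le0$ and $\|u_\infty-u(0)\|\le C\Delta(0)$ imply $\Delta(0)\ge c\kappa>\|p(0)\|$.

*Step 2: The loss over one interval.* Let $\theta\ge C(\Delta(t)+\|p(t)\|)$ be small. By (13), (14) and Step 1, each coordinate of $p$ satisfies
$$\dot p_j(s)\le\theta-c\|\sigma s+\phi^j\|_{\mathbb T}^2\qquad\text{if }s\ge t\text{ and }p_j(s)>0,$$
for some $\phi^j$, where $\sigma$ belongs to $D^1$. Thus Lemma 5 applies.

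After the first zero of $p_j$, every interval of positivity contains a time at which the right-hand side is nonnegative. Its length is at most $C\sqrt\theta$, so it lies in $\{s:\|\sigma s+\phi^j\|_{\mathbb T}\le C\sqrt\theta\}$. By Lemma 4, these intervals occupy measure at most $C\theta^{n/2}\ell$ in $[t,t+\ell]$, provided that $\ell\ge C\theta^{-(2n+1)/4}$. For such $\ell$,
$$\Delta(t)-\Delta(t+\ell)\le C\theta^{4/3}+C\theta^{(n+3)/2}\ell,\qquad\|p(t+\ell)\|\le C\theta^{3/2}. \tag{15}$$

*Step 3: Iteration.* Start from $t_0=0$. Suppose that $\delta_k=\Delta(t_k)$ is positive and at least $\|p(t_k)\|$. Apply (15) with $\theta=C\delta_k$ and $\ell=c_0\delta_k^{-1/\alpha}$, and put $t_{k+1}=t_k+\ell$.

Choose first $c_0$ and then $\kappa$ small enough, independently of $k$. Since $\delta_k\le C\kappa$, the length $\ell$ is admissible, and
$$\delta_{k+1}\ge\delta_k/2\ge\|p(t_{k+1})\| .$$
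So the induction continues, and $t_k\to\infty$. As $t_{k+1}\ge c_0\delta_k^{-1/\alpha}$,
$$\Delta(t_{k+1})\ge c\,t_{k+1}^{-\alpha}. \tag{16}$$

For large $t$, we have $\gamma=0$, and thus $\Delta(t)=\int_t^\infty\|\xi\|$. By the proof of (a), Step 2 applies with $\theta$ a constant multiple of $t^{-\alpha}$ and $\ell=t$. Hence $\xi\ne0$ only on a subset of $[t,2t]$ of measure $O(t^{1/(n+1)})$.

If $\|\xi(t)\|=o(t^{-3/(n+1)})$, summing over dyadic intervals would give $\Delta(t)=o(t^{-\alpha})$, contrary to (16). The upper limit is finite by (a). ∎

We end this section with the original example.

**Example 1.** Example 1 of Chen et al. (2021) has five players, $\Omega_i=[-5,15]^2$, $b_0=75$, and the unit disc centered at $(1,1)$ as the uncertainty set. Its payoffs give
$$F_i(x)=2x_i+\sum_{j=1}^5x_j-10(i-1)\mathbf 1 .$$
Let $x_i^*=c_i\mathbf 1$ with $(c_i)=(-5,-2.5,2.5,7.5,12.5)$. Then $F_1(x^*)=5\cdot\mathbf 1$ and $F_i(x^*)=0$ for $i>1$. The left side of (2) equals $30+30\sqrt2<75$. So $x^*$ is the equilibrium for any inscribed polygons, and the construction in (8) gives a rest point $w^\circ$.

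Take a unit vector $v$ and $\sigma>0$ with $D^{1\mathrm T}D^1v=\sigma^2v$. Keep all variables at $w^\circ$ except
$$\zeta_1(t)=a\cos(\sigma t)\,v,\qquad\lambda_1(t)=\lambda_1^\circ-a\sin(\sigma t)\,D^1v/\sigma .$$
For small $a>0$, $\lambda_1$ stays positive and the drifts of $x_1$ and $\gamma$ stay negative. This is therefore a nonconstant periodic solution of (3). By (1), $\lambda(t)$ also fails to converge from every initial state within $a/2$ of its initial state.

This contradicts the convergence of $z=(x,\lambda)$ asserted in Theorem 3 of that paper. The proof there infers $z=z^*$ from a vanishing Lyapunov derivative, whereas only $x=x^*$ follows.

## 6. Conclusion

We have bounded the settling time of algorithm (3) from both sides. For $n\ge3$ and small $\varepsilon$, its worst case over normalized strongly monotone games with simplicial uncertainty sets is $\varepsilon^{-\Theta(nN)}$. It remains exponential in $n$ at condition number one. For strict corner equilibria with enough slack and nonresonant polyhedrons, the slowest trajectories decay at the exact rate $t^{-3/(n+1)}$.

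Two questions remain open. The exponents in Theorems 1 and 2 agree only up to a constant factor. Also, we do not know whether $N$ must appear in the exponent when the Lipschitz constant and the graph weights are bounded.

## Appendix A. Proof of Lemma 3

Let $v_1,\dots,v_{m_0}$ be the unit facet normals of $AR$. The matrix $G=\sum_lv_lv_l^{\mathrm T}$ has trace $m_0$ and depends smoothly on $B=A^{-\mathrm T}$. For symmetric $H$, its derivative along $(I+sH)B$ at $s=0$ is
$$G'[H]=\sum_l\big(Hv_lv_l^{\mathrm T}+v_lv_l^{\mathrm T}H-2(v_l^{\mathrm T}Hv_l)v_lv_l^{\mathrm T}\big).$$
Therefore
$$\operatorname{tr}(HG'[H])=2\sum_l\big(\|Hv_l\|^2-(v_l^{\mathrm T}Hv_l)^2\big).$$
This vanishes only if every $v_l$ is an eigenvector of $H$. Unless $H$ is scalar, $AR$ would then be a product of polyhedrons in the eigenspaces of $H$. Thus $G'$ is a bijection of the traceless symmetric matrices, and $G$ is a submersion into the symmetric matrices of trace $m_0$. Preimages of null sets are therefore null.

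Within a bounded set, $\{\sigma:|k^{\mathrm T}\sigma|<c\|k\|^{-n}\}$ has measure $O(c\|k\|^{-n-1})$. Summing over $k$ and letting $c\to0$ proves (7) for almost every $\sigma$. Under Lebesgue measure on symmetric matrices, the eigenvalues and eigenvector directions have absolutely continuous distributions. So the positive definite matrices $D^{\mathrm T}D$ violating Definition 2 form a null set. This set is a cone, so it is also null in each slice of fixed trace. The first claim follows.

A product polyhedron has four vertices forming a parallelogram. Among $m$-tuples of points on a sphere, this event has measure zero. Fubini's theorem gives the second claim. ∎

## Appendix B. Proof of Lemma 4

By (7), for $H\ge1$ the numbers $k^{\mathrm T}\sigma$ with $\|k\|\le H$ are separated by $c(2H)^{-n}$. They include zero, and there are $O(H^n)$ of them. Hence
$$\sum_{0<\|k\|\le H}|k^{\mathrm T}\sigma|^{-1}\le CH^n\log(2H)\le CH^{n+1/2}.$$

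Take a smooth $\psi:\mathbb R^n\to[0,1]$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. For $h\le2$, let $\psi_h$ be the $2\pi$-periodic extension of $\psi(\cdot/h)$. Its mean is $c_0h^n$ with $c_0>0$, and its $k$th Fourier coefficient is $O(h^n(1+h\|k\|)^{-n-1})$. Integrating the Fourier series and summing over dyadic ranges of $\|k\|$ gives
$$\int_I\psi_h(\sigma t+\phi)\,dt=h^n\big(c_0|I|+O(h^{-n-1/2})\big).$$
The indicator of $\{\|\cdot\|_{\mathbb T}\le h\}$ lies between $\psi_h$ and $\psi_{2h}$, which proves both bounds. ∎
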